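# Minimax Regret with the Memory of a Single Policy via Learning Rate Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce Pool-RandQL, a model-free algorithm for episodic tabular Markov decision processes (MDPs) that stores no table of Q-values. Let $H$ be the horizon, $S$ the number of states, $A$ the number of actions and $T$ the number of episodes. When $A\ge H^{23}$, its regret is $\tilde O(\sqrt{H^3SAT}+H^6SA)$ and it uses $\tilde O(HS)$ bits of memory. Up to logarithms, the leading term is minimax optimal and the memory is that needed to write down one policy. We show that this much memory is necessary for sublinear regret. Compared with Staged-RandQL of Tiapkin et al. (2023), the leading term is smaller by a factor $H$ and the memory by a factor $A$. A subroutine, Sweep-RandQL, has regret $\tilde O(\sqrt{H^4SAT})$ with the same memory and no condition on $A$.

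## 1 Introduction

A reinforcement learning agent is judged by the reward it loses while learning and by the resources it needs. In an episodic tabular MDP the worst-case regret is $\Omega(\sqrt{H^3SAT})$, under mild conditions on the parameters (Jin et al., 2018; Domingues et al., 2021). Model-based algorithms attain this rate up to logarithms at every sample size (Zhang et al., 2024), and without logarithms for large $T$ (Zamir et al., 2026). They store an estimate of the transition kernel.

Model-free algorithms replace the kernel by a table of $HSA$ Q-values. Jin et al. (2018) proved $\sqrt T$ regret for Q-learning with bonuses. Zhang et al. (2020) reached the minimax rate through variance reduction, and Li et al. (2021) improved the bound to $\tilde O(\sqrt{H^3SAT}+H^6SA)$.

Exploration can also come from randomization. Tiapkin et al. (2023) update an ensemble of Q-tables with Beta-distributed learning rates. Their main theorem gives regret $\tilde O(\sqrt{H^5SAT}+H^3SA)$ in space $\tilde O(HSA)$, and they leave the optimal rate open. Wang et al. (2025) obtain the same leading term while updating the policy at every step.

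The memory of all these algorithms is at least linear in $A$, although a policy takes only $HS\log_2A$ bits. In stochastic bandits a constant number of words suffices (Liau et al., 2018). In an MDP the value of an action moves as later steps are learned, so a discarded action may have to be examined many times. This raises the question of whether optimal regret and optimal memory are compatible.

We show that they are, once $A$ exceeds a fixed power of $H$. Our main contributions are:

- Pool-RandQL, with regret $\tilde O(\sqrt{H^3SAT}+H^6SA)$ and memory $\tilde O(HS)$ for $A\ge H^{23}$ (Theorem 1).
- Sweep-RandQL, with regret $\tilde O(\sqrt{H^4SAT})$ and memory $\tilde O(HS)$ for all parameters (Theorem 2).
- A lower bound of $\Omega(HS\log A)$ bits for sublinear regret (Theorem 3).

## 2 Setting

We consider a finite episodic MDP with unknown transitions $p_h(\cdot|s,a)$, deterministic rewards $r_h(s,a)\in[0,1]$ and a fixed initial state $s_1$. We write $p_hf(s,a)$ and $\mathrm{Var}_{p_h}[f](s,a)$ for the mean and variance of $f(s')$ under $p_h(\cdot|s,a)$.

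**Policy & value functions.** Let $V^\star$ be the optimal value function and $\pi^\star$ a deterministic optimal policy. For $f=(f_h)_{h\le H}$, always with $f_{H+1}=0$, define
$$\mathrm{gap}_h[f](s,a)=f_h(s)-r_h(s,a)-p_hf_{h+1}(s,a).$$
An action *violates* $f$ at $(s,h)$ if its gap is negative. If no action violates $f$ anywhere, we call $f$ a *supersolution*, and then $f\ge V^\star$. For every $f$, telescoping gives
$$V_1^\star(s_1)-f_1(s_1)=-\sum_{h=1}^H\mathbb E_{\pi^\star}\,\mathrm{gap}_h[f](s_h,a_h).\tag{1}$$

**Learning problem.** The agent knows $S,A,H,T$ and a confidence level $\delta$. It observes each reward when it plays, so it needs no reward table. Its memory is everything it keeps between steps.

**Regret.** Let $V_1^{\pi^t}(s_1)$ be the expected return of episode $t$ given the past. The regret is
$$\mathfrak R^T=\sum_{t=1}^T\big(V_1^\star(s_1)-V_1^{\pi^t}(s_1)\big).$$

**Additional notation.** Put $L=\lceil C_0\log(2SAHT/\delta)\rceil$, where $C_0$ is a large absolute constant. Both $x\lesssim y$ and $x=\tilde O(y)$ mean $x\le L^{O(1)}y$.

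## 3 Randomized Q-learning without a Q-table

### 3.1 Concept

Each pair $(s,h)$ stores a value and examines one action at a time. The action is played until its randomized Q-values fall below a threshold. Once every action has failed, the value is lowered to the threshold. This is Sweep-RandQL. It makes about $H$ sweeps through the actions, which costs a factor $\sqrt H$ in regret.

**Optimism on average.** Pool-RandQL sweeps only through a small stored pool and a random sample of actions. Its values need not be optimistic. By (1), it is enough that the signed violations of every action have a small sum over time. Random probes detect a violating action at a rate proportional to its violation.

**Which actions to keep.** Storing every detected action would cost a polynomial factor in $H$. We instead give each action a random allowance for its cumulative violation, defined by a hash function. A detected action is kept until the end of a dyadic time interval only if it was close to its allowance at the start of that interval. Then no action exceeds its allowance. Since the allowances are random, this in turn forces all but $\tilde O(HS)$ actions to be far below theirs.

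**Connection with earlier techniques.** The Beta learning rates and the maximum over an ensemble are those of Tiapkin et al. (2023). Lowering a value only after a test resembles Delayed Q-learning (Strehl et al., 2006). Sampling constraints and retaining violators goes back to Clarkson (1995); see de Farias and Van Roy (2004) for constraint sampling in MDPs. Recomputing the importance of a constraint from stored solutions is used in streaming algorithms (Assadi et al., 2019; Assadi, 2024). Pools with several time scales appear in low-memory learning with experts (Peng and Zhang, 2023; Peng and Rubinstein, 2023). The allowances are related to the perturbations of Kalai and Vempala (2005).

### 3.2 Algorithms

**Trials.** Suppose a learner with current values $f$ plays $a$ at $(s,h)$ and observes $s'$. The *target* of this play is $y=r_h(s,a)+f_{h+1}(s')$ and its *residual* is $e=f_h(s)-y$.

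A *trial* plays one action at the learner's successive visits to $(s,h)$. It keeps $J=144L$ temporary Q-values, initially $4H$. With $\kappa=1296L$, the $u$-th play performs the independent updates
$$\tilde Q^j\leftarrow(1-w_j)\tilde Q^j+w_jy,\qquad w_j\sim\mathrm{Beta}\big(1/\kappa,\ 1+(u-1)/\kappa\big).$$
The trial ends as soon as $\max_j\tilde Q^j<\theta$, where $\theta$ is the current threshold.

**Sweep-RandQL.** Initialize $U_h(s)=H-h+1$ and put $N_0=16HL^2$. Each pair $(s,h)$ runs sweeps $j=0,1,\dots$ as follows.

1. Run one trial for every action, in order, with targets from $U$.
2. At the $u$-th visit of the sweep, use the threshold $(U_h(s)-2^{\lfloor j/N_0\rfloor}/u)_+$, rounded down to a multiple of $1/T$.
3. When the last trial ends, set $U_h(s)$ to the current threshold.

The rest of this subsection defines Pool-RandQL. It contains one copy of Sweep-RandQL, the *coarse learner*, which is never reset. It also contains a *fine learner*.

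**Parameters.** Let $B$ be the power of two in $[2H^2,4H^2)$. We assume $T\ge64LB^2$, since otherwise any behavior has regret $\tilde O(H^5)$. Let $\epsilon$ be $\min\{\sqrt{HSA/T},\,1/(64LB^2)\}$ rounded up to a multiple of $1/T$. Set
$$K=B^3,\qquad\alpha=B^{-2},\qquad\Delta=B\epsilon,\qquad D=2LB\Delta\le\tfrac1{16},\qquad b=H/\Delta,$$
$$n=\lceil2LH^2/\epsilon^2\rceil,\qquad m=H^{13},\qquad M=H^7,\qquad q=M\lceil A/(MB^2)\rceil.$$

**Rounds and blocks.** Put $T_1=\lfloor(1-1/H)T/(KL)\rfloor$. The coarse learner plays the first $T_0=T-KLT_1$ episodes, called the warm-up. The other episodes form rounds $k=0,\dots,K-1$. Each round has blocks $i=1,\dots,L$ of $T_1$ episodes. We write $U^k$ for $U$ at the start of round $k$, and $U^K$ for its final value.

**Fine values.** At the start of each block set $F_h(s)=+\infty$. At all times the fine value is
$$V_h(s)=\min\big\{U_h(s)+D,\ \max\{F_h(s),\,U_h(s)-\Delta\}\big\}.$$
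The fine learner starts every episode of a block. If it reaches a pair with $F_h(s)\le U_h(s)-\Delta$, it *hands over* the rest of the episode to the coarse learner.

Let $W^{k,i}$ be $V$ at the end of block $(k,i)$. The block is *active* at $(s,h)$ if $V_h(s)<U_h(s)+D$ at that moment. Define
$$W^k=\frac1L\sum_{i=1}^LW^{k,i},\qquad X^0=U^0,\qquad X^{k+1}=(1-\alpha)X^k+\alpha W^k,\qquad\hat X^k=\min\{X^k,U^k\}.$$

**Probes.** A *probe* at $(s,h)$ in round $k$ draws a uniform action $a$ and plays it at successive visits of the fine learner. Its *cost* is the sum of its residuals with respect to $V$. It stops at the first number of plays $\tau$ at which one of the following holds.

- (P1) $\tau=n$. The probe is then *complete*.
- (P2) The sum over its plays of $X^k_h(s)-r_h(s,a)-X^k_{h+1}(s')+\epsilon$ is at least $b$.
- (P3) Its cost exceeds $4D\tau+b$.

A *batch* consists of $M$ consecutive probes. A batch that finishes in block $i$ is *accepted* if its total cost is at most $2^ibM$, and *rejected* otherwise.

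**Fine sweeps.** Unless it hands over, the fine learner spends its visits to $(s,h)$ on sweeps. A sweep fixes $\theta=(V_h(s)-\epsilon)_+$ at its first visit and proceeds as follows.

1. Finish any probe carried over from an earlier block.
2. Run batches until one is rejected or $q$ probes have been run at $(s,h)$ in this round, counting probes by their start. Skip this step if an earlier block of the round was inactive at $(s,h)$.
3. Run a trial with threshold $\theta$ and targets from $V$ for each action pooled at $(s,h)$, and for each of $m$ independent uniform actions.
4. Set $F_h(s)=\theta$.

At the end of a block, unfinished sweeps, batches and fine trials are abandoned. An unfinished probe is carried over, with (P2) switched off.

**Scores and allowances.** For a triple $(s,a,h)$, which we suppress in the notation, define
$$\nu_k=-\mathrm{gap}_h[\hat X^k],\qquad g_k=U^0_h-r_h-p_hU^k_{h+1},\qquad Z_k=\sum_{j<k}\nu_j-\frac{K\Delta}{D}\,g_k,$$
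$$\sigma^2=H+\mathrm{Var}_{p_h}[U^0_{h+1}],\qquad\Gamma=L^3K\epsilon\,\sigma^2/H.$$
These numbers are not stored. The *score* $Z_k$ is the mean of a function of one observed transition. That function can be computed from $U^0$ and the *checkpoint* $(k,\ U^k,\ \sum_{j<k}\hat X^j)$.

For each $h$, draw $2SL$-wise independent levels $\ell(s,a)\in\{0,\dots,\ell_*\}$, where $\ell_*=\lceil\log_2A\rceil$ and $\mathbb P(\ell\le j)=2^{j-\ell_*}$. They are generated by a random polynomial of degree less than $2SL$ over a binary field of size $\Theta(SA)$. The allowance of a triple is $(\ell+3)\Gamma$.

**Pools.** Each dyadic interval $I\subseteq\{0,\dots,K-1\}$ has a pool $\mathcal P_I$ of triples, initially empty. This pool and the checkpoint of the first round $k_I$ of $I$ are stored only during $I$. An action is pooled if it belongs to a stored pool.

A probe that starts and becomes complete within $I$ uses its $n$ transitions to form plug-in estimates $\hat Z$ of $Z_{k_I}$ and $\hat\Gamma$ of $\Gamma$. Running sums suffice for this. Its triple enters $\mathcal P_I$ if $\hat Z\ge(\ell+\frac12)\hat\Gamma$.

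### 3.3 Regret bound

The following theorems are proved in Appendices C, B and D, respectively.

**Theorem 1.** *Let $\delta\in(0,1)$ and $A\ge H^{23}$. With probability at least $1-\delta$, Pool-RandQL uses $\tilde O(HS)$ bits of memory and*
$$\mathfrak R^T=\tilde O\big(\sqrt{H^3SAT}+H^6SA\big).$$

**Theorem 2.** *For all $S,A,H,T$ and $\delta\in(0,1)$, Sweep-RandQL uses $\tilde O(HS)$ bits. With probability at least $1-\delta$, its regret is $\tilde O(\sqrt{H^4SAT})$.*

**Theorem 3.** *Let $S,A\ge2$ and $H\ge3$. Suppose an algorithm keeps at most $\frac15(H-2)\lfloor S/2\rfloor\log_2A$ bits between episodes. Then $\mathbb E\,\mathfrak R^T\ge(H-2)T/5$ on some MDP. This holds even if the rewards, a clock and a random tape are available for free.*

**Discussion.** Theorem 1 attains the regret bound of Li et al. (2021) with memory smaller by a factor $A$. Neither its leading term nor its memory can be improved beyond logarithms. The memory bound can be made deterministic by capping the size of the pools. Running the algorithm with the smaller bound improves the main theorem of Tiapkin et al. (2023) for all parameters.

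We have not optimized the exponent 23. For small $A$, Theorem 2 remains a factor $\sqrt H$ above the minimax rate. No bonus is added to any Q-value, but Pool-RandQL does use explicit statistical tests to decide what to store.

**Computational complexity.** Sweep-RandQL takes time $\tilde O(H)$ per episode. Pool-RandQL also spends $\tilde O(HS)$ per block, and $\tilde O(S)$ on each of at most $HT/n=O(SA)$ complete probes. Its total time is $\tilde O(HT+H^7S+S^2A)$.

## 4 Conclusion

When the action space is large relative to the horizon, minimax regret needs no more memory than a policy, up to logarithms. Two questions remain.

**Small action spaces.** Our analysis charges $\mathrm{poly}(H)$ trials and probes per state to the budget for exploring $A$ actions. We do not know whether both optima can be reached for every $A$.

**Lower-order term.** The term $H^6SA$ comes from requiring $D\le1/16$. We do not know whether it can be removed at this memory size.

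# Appendix

## A Notation

A *segment* is the part of an episode played by one learner.

We use at most $(2SAHTL)^{O(1)}$ events, each failing with probability $O(e^{-L/2})$. For large $C_0$ they all hold with probability at least $1-\delta$. The statements of Appendices B and C hold on their intersection. A martingale argument that needs $U$ to be a supersolution is applied to the process stopped when this first fails.

We use exact arithmetic until Appendix C.6. The deviation inequalities (E1)–(E4) are in Appendix E.

## B Proofs for Sweep-RandQL

### B.1 Concentration

The next two lemmas apply to both learners. In every trial the targets $y_u$ and thresholds $\theta_u$ lie in $[0,2H]$. The thresholds are non-decreasing. The conditional means $\mu_u$ of the targets are non-increasing, because the learner's values only decrease during a trial.

**Lemma 1.** *Fix $0<\lambda\le1/(8H)$. Every trial satisfies:*

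1. *If it ends at play $t$, then $\theta_t>\mu_t$.*
2. *With $z_u=\theta_u-y_u$, we have $\sum_{u\le t}z_u\le\lambda\sum_{u\le t}z_u^2+2\kappa L/\lambda$ after every play $t$.*

*Proof.* Write $\bar H=2H$. For each ensemble member take independent Gamma variables, $G_0$ of shape $1$ and $G_u$ of shape $1/\kappa$. The ratios $G_u/(G_0+\dots+G_u)$ are independent and have the prescribed Beta laws. We may therefore write
$$\tilde Q_t=\frac{2\bar HG_0+\sum_{u=1}^tG_uy_u}{G_0+\dots+G_t}.$$

*Part 1.* Consider the interaction in which this trial's stopping rule is switched off. It agrees with the real interaction up to and including the play at which the real trial ends. In it, the variables $\xi_u=y_u-\mu_u$ are independent of this trial's Gamma variables.

Put $\Sigma=\kappa\bar H^2+\sum_{u\le t}\xi_u^2$. Apply (E1) on a dyadic grid of values of $\eta$, and choose $\eta\in[\frac12\sqrt{L/\Sigma},\sqrt{L/\Sigma}]$. This gives $\sum_{u\le t}\xi_u\ge-3\sqrt{L\Sigma}$.

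Condition on the $\xi_u$, and let $Y=\bar HG_0+\sum_{u=1}^tG_u\xi_u$. Its variance is $v=\Sigma/\kappa\ge\bar H^2$, and its mean is at least $-\sqrt v/12$. Its fourth cumulant is $6(\bar H^4+\sum\xi_u^4/\kappa)\le6v^2$.

The standardized variable $Y'$ thus has $\mathbb EY'^4\le9$, and Hölder's inequality gives $\mathbb E|Y'|\ge1/3$. Hence
$$\tfrac16\le\mathbb EY'_+\le\tfrac1{12}+\mathbb P(Y'\ge\tfrac1{12})^{1/2},$$
so $\mathbb P(Y\ge0)\ge1/144$. Except with probability $e^{-L}$, some member has $Y\ge0$. If $\theta_t\le\mu_t$, then $\theta_t\le\mu_u$ for all $u\le t$. That member then has $\tilde Q_t\ge\theta_t$, and the trial does not end at $t$.

*Part 2.* For each member,
$$\exp\Big(2\lambda\bar HG_0-\lambda\sum_{u=1}^tG_uz_u\Big)\prod_{u=1}^t(1+\lambda z_u)^{1/\kappa}$$
is a nonnegative martingale with mean at most $2$. By Ville's inequality it stays below $e^L$.

If the trial survives play $t$, some member has $\tilde Q_t\ge\theta_t\ge\theta_u$ for all $u\le t$. For that member the argument of the exponential is nonnegative. Thus $\sum_u\log(1+\lambda z_u)\le\kappa L$. Now use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. The last play of a trial adds at most $\bar H\le1/\lambda$. ∎

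The next lemma is a form of the law of total variance.

**Lemma 2.** *Suppose a learner's values and targets lie in $[0,2H]$, and its residuals have conditional mean at least $-1$. Then after any number $N$ of segments,*
$$\sum e^2\le12H\sum e+288H^2(N+L).$$

*Proof.* Let $x\in[0,3H]$ be the value of the current state plus the reward collected so far in the segment. A play changes $x$ to $x-e$. Telescoping $x^2$ gives
$$\sum e^2\le9H^2N+2\sum xe=9H^2N+6H\sum e-\sum\omega e,\qquad\omega=6H-2x\in[0,6H].$$
Apply (E1) to $-\omega(e+1)$ with $\eta=1/(144H^2)$. It yields
$$-\sum\omega e\le6H^2N+\tfrac12\sum e^2+\tfrac12HN+144H^2L.$$
Substitute and rearrange. ∎

### B.2 Optimism and regret bound

We allow each coarse segment to start at an adaptively chosen pair $(s,h)$. After $N\le T$ segments, let $R$ be the sum of all coarse residuals. Let $E_{s,h}$ be the sum of $U_h(s)-V_h^\star(s)$ over coarse visits to $(s,h)$, and let $E_h=\sum_sE_{s,h}$.

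**Proposition 1.** *$U$ is always a supersolution, and each entry changes $\tilde O(H)$ times. There is an absolute constant $C_1\ge1$ such that, for fixed $0<\lambda\le1/(100H)$ and all $N$,*
$$\max\{R,E_1\}\le C_1\lambda H^2N+\tilde O(H^2SA/\lambda).$$

*Proof.* The initial $U$ is a supersolution. A new value $U_h(s)$ is at least every threshold of its sweep. By Lemma 1(1) and the monotonicity of $U_{h+1}$, the property is preserved.

A sweep can end only at a positive threshold, which requires $2^{\lfloor j/N_0\rfloor}<HT$. Each pair therefore starts at most $N_0L$ sweeps. There are $\tilde O(H^2SA)$ trials in total.

*Margins.* Call $d=U_h(s)-\theta\in[0,H]$ the margin of a play. Fix $(s,h)$, and let $c=\lfloor j/N_0\rfloor$ for its latest sweep $j$. Summing harmonic series, its margins total at most $LN_02^{c+1}$.

Suppose $c\ge1$, and consider the $N_0$ completed sweeps with $\lfloor j/N_0\rfloor=c-1$. Let $t_j$ be the length of sweep $j$, and $n_j$ the number of visits up to its end. This sweep lowers $U_h(s)$ by at least $2^{c-1}/t_j$. Since $U\ge V^\star$, the decrease is counted in $E_{s,h}$ at each of these $n_j$ visits. By Cauchy–Schwarz and $\sum_jt_j/n_j\le L$,
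$$E_{s,h}\ge2^{c-1}\sum_j\frac{n_j}{t_j}\ge\frac{2^{c-1}N_0^2}{L}.$$
So for every $c\ge0$ the margins at $(s,h)$ total at most $2LN_0+E_{s,h}/(4H)$.

*Bounding $E_h$.* The residuals have nonnegative conditional means. Those from step $h$ onward sum to $U_h(s_h)$ minus the remaining return, whose conditional mean is at most $V_h^\star(s_h)$. For each segment, the variable
$$(U_h-V_h^\star)(s_h)\,\mathbf 1\{\text{the segment contains step }h\}-\sum_{\text{segment}}e$$
therefore has nonpositive conditional mean. Its absolute value is at most $2H$. By (E1),
$$E_h\le R+4\lambda H^2N+L/\lambda.\tag{2}$$
Consequently $\sum d\le R/4+\lambda H^2N+\tilde O(H^2S/\lambda)$.

*Conclusion.* We have $e=z+d$ and $z^2\le2e^2+2Hd$. Lemmas 1(2) and 2 give
$$R\le(1+2\lambda H)\sum d+24\lambda HR+576\lambda H^2N+\tilde O(H^2SA/\lambda).$$
After substituting the bound on $\sum d$, the coefficient of $R$ on the right is at most $1.02/4+0.24<1/2$. This bounds $R$, and (2) then bounds $E_1$. ∎

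*Proof of Theorem 2.* Optimism and Azuma's inequality give $\mathfrak R^T\le R+H\sqrt{TL}$. Taking $\lambda=\min\{1/(100H),\sqrt{SA/T}\}$ yields $\mathfrak R^T\lesssim H^2\sqrt{SAT}+H^3SA$. If $T\ge H^2SA$, the first term dominates. Otherwise $\mathfrak R^T\le HT\le H^2\sqrt{SAT}$. Each pair $(s,h)$ stores $J+O(1)$ numbers, whose precision is treated in Appendix C.6. ∎

## C Proofs for Pool-RandQL

### C.1 Algorithm

Put $\Lambda=8Dn$. The choice of parameters gives $\Lambda\lesssim H^7b\lesssim H^6/\epsilon$ and $\Lambda\le2^Lb$. A round *fails* at $(s,h)$ if one of its blocks is inactive there.

**Lemma 3.**

1. *Within a block $V$ is non-increasing, with values in $\frac1T\mathbb Z\cap[0,2H]$. All gaps of $V$ and of $X^k$ are at least $-(D+\Delta)$. Moreover $U^k-\Delta\le X^k\le U^0+D$.*
2. *If block $(k,i)$ is inactive at $(s,h)$, no action violates $W^{k,i}$ there.*
3. *If it is active, a sweep was completed at $(s,h)$ in that block. No action that had a trial in the last such sweep violates $W^{k,i}$. Each play of an action $a$ in that sweep has conditional mean residual at most $\mathrm{gap}_h[W^{k,i}](s,a)+\epsilon$.*
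4. *Every probe costs at most $\Lambda$. In a round that does not fail at $(s,h)$, exactly $q$ probes start there.*
5. *Each pair starts $\tilde O(H^{10})$ fine sweeps in total.*

*Proof.* Within a block, $F$ and $U$ are non-increasing. We always have $U-\Delta\le V\le U+D$, and $U$ is a supersolution. Also $X^k$ is a convex combination of $U^0$ and earlier vectors $W^{j,i}$. This proves 1 and 2.

In an active block, $W_h^{k,i}(s)$ is at least the threshold $\theta$ of the last completed sweep. During that sweep $V_h(s)\le\theta+\epsilon$ and $V_{h+1}\ge W_{h+1}^{k,i}$. With Lemma 1(1), this proves 3.

By (P3), a probe costs at most $4Dn+b+2H\le\Lambda$. So no batch is rejected in block $L$. If the round does not fail, a sweep is completed in that block, which proves 4.

For 5, fix a block and a value $u$ of $U_h(s)$. The sweeps started while $U_h(s)=u$ begin at values $V_h(s)\in(u-\Delta,u+D]$. These values decrease by at least $\epsilon$ from one sweep to the next. There are thus at most $(D+\Delta)/\epsilon\lesssim H^4$ such sweeps. By Proposition 1, there are at most $KL+\tilde O(H)\lesssim H^6$ choices of block and value. ∎

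### C.2 Concentration

For the analysis, give each probe an independent *tape* of $n$ next states of its action. Let $\tau^0$ be the time at which (P1) or (P2) would stop it, if neither were switched off. Given the history before round $k$, the pairs (action, tape) of that round are i.i.d. at each $(s,h)$ and independent across pairs. The time $\tau^0$ depends only on the action, the tape and $X^k$.

Let $C$ be the cost of a probe after $\tau$ plays, and $\bar C$ the sum of the conditional means of its residuals. Since $2Db/H^2\ge L$, inequality (E2) gives, at all times,
$$|C-\bar C|\le D\tau+b.\tag{3}$$
Apply (E2) also with $x=\epsilon$ and $y=LH^2/\epsilon\le4LMb$. Every finished batch then satisfies
$$\sum_{\text{probes}}C\le\sum_{\text{probes}}(\bar C+\epsilon\tau)+4LMb.\tag{4}$$

A sample of a score ranges over an interval of length at most $2KH$. Hoeffding's inequality, applied to each tape, gives $|\hat Z-Z_{k_I}|\le K\epsilon$. It also bounds the errors in the first two moments of $U^0_{h+1}$ by $\epsilon$ and $H\epsilon$, so $|\hat\Gamma-\Gamma|\le3\epsilon\Gamma$. As $K\epsilon+3\epsilon L\Gamma<\Gamma/2$, a probe that starts and becomes complete within $I$ satisfies
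$$Z_{k_I}\ge(\ell+1)\Gamma\ \Longrightarrow\ \text{its triple is admitted to }\mathcal P_I\ \Longrightarrow\ Z_{k_I}\ge\ell\Gamma.\tag{5}$$

Finally, fix $(s,a,h)$ and $I$. Call a probe at $(s,h)$ *lucky* if its action is $a$ and $\tau^0=n$. Reveal the action and tape of each probe when it starts. Let $\pi_j$ be the conditional probability that the $j$-th probe started at $(s,h)$ in $I$ is lucky. Then
$$\mathbf 1\{\text{none of the first }j\text{ is lucky}\}\,e^{\pi_1+\dots+\pi_j}$$
is a supermartingale. By Ville's inequality,
$$\sum\{\pi_j:\ \text{none of the first }j\text{ is lucky}\}\le L.\tag{6}$$

### C.3 Optimism

Fix $(s,a,h)$. We have $U^k-\Delta\le\hat X^k\le U^k$, and $U^k$ is a supersolution. Hence $\nu_k\le\Delta$, and
$$\nu_k>0\ \Longrightarrow\ X^k_h(s)<U^k_h(s)\ \text{ and }\ \nu_k\le-\mathrm{gap}_h[X^k].\tag{7}$$
The sequence $g_k$ is non-decreasing, and $g_k\ge p_h(U^0_{h+1}-U^k_{h+1})\ge0$.

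**Lemma 4.** *At most $3K/B$ rounds fail at $(s,h)$ while $X_h^k(s)<U_h^k(s)$.*

*Proof.* Put $Y_k=\min\{X_h^k(s)-U_h^k(s),\Delta\}$, so that $Y_0=0$. The quantity $W_h^k(s)-U_h^{k+1}(s)$ is always at least $-\Delta$. In a failed round it is at least $D/L-\Delta\ge B\Delta$.

Since $U$ decreases, $Y_{k+1}\ge Y_k-2\alpha\Delta$ in every round. Since $\alpha B\le1$, we have $Y_{k+1}\ge Y_k+\alpha B\Delta$ in a failed round with $Y_k<0$. The number of such rounds is at most $(\Delta+2\alpha\Delta K)/(\alpha B\Delta)\le3K/B$. ∎

**Lemma 5.** *Let $I\subseteq\{0,\dots,v-1\}$ be dyadic. If $g_v\le D$ and $Z_{k_I}\ge(\ell+1)\Gamma$, then $\sum_{k\in I}\nu_k\le\Gamma/L$.*

*Proof.* Let $k_0$ be the first round of $I$ in which a lucky probe starts, with $k_0=\infty$ if there is none.

*Before $k_0$.* For $k\in I$ we have $|X^k-U^0|\le D+U^0-U^k$. Therefore
$$p_h(X^k_{h+1}-U^0_{h+1})^2\le2D^2+2Hg_k\le H,$$
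and $\mathrm{Var}_{p_h}[X^k_{h+1}]\le2\sigma^2$.

Suppose $\nu_k>\epsilon$, and put $\eta=(\nu_k-\epsilon)/(2\sigma^2)$. Then $2H\eta\le1$ and $\eta b\le1/2$. By (7), an increment $\zeta$ of the sum in (P2) for action $a$ has mean at most $-(\nu_k-\epsilon)$. Hence
$$\mathbb Ee^{\eta\zeta}\le\exp\big(-\eta(\nu_k-\epsilon)+2\sigma^2\eta^2\big)=1.$$
The sum reaches $b$ with probability at most $e^{-\eta b}\le1-\eta b/2$. Each probe of round $k$ is thus lucky with probability at least $b(\nu_k-\epsilon)/(4A\sigma^2)$.

A round that does not fail starts $q$ probes, and $qb/A\ge H/(K\epsilon)$. By (6), such rounds before $k_0$ contribute at most $K\epsilon+4LK\epsilon\sigma^2/H$. By (7) and Lemma 4, failed rounds contribute at most $3K\Delta/B=3K\epsilon$.

*From $k_0$ on.* Until the end of round $v-1$, a fine play of $a$ has conditional mean residual at most $g_v+D+\Delta\le3D$. By (3), rule (P3) does not stop the lucky probe during $I$. Rule (P2) does not stop it either. It must end before any further fine trial at $(s,h)$. If it ends within $I$, then (5) puts its triple in $\mathcal P_I$.

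By Lemma 3(2,3), $a$ therefore violates no $W^k$ with $k\in I$ and $k>k_0$. It follows that, within $I$,
$$\nu_{k_0+1+j}\le\min\{\Delta,\ (1-\alpha)^j(D+\Delta)\}.$$
Together with round $k_0$, these rounds contribute at most $L\Delta/\alpha=LK\epsilon$.

Since $\sigma^2\ge H$, the total is at most $9LK\epsilon\sigma^2/H\le\Gamma/L$. ∎

**Proposition 2 (Optimism on average).** *Every triple satisfies $Z_k\le(\ell+3)\Gamma$ for all $k\le K$.*

*Proof.* Suppose $Z_v>(\ell+3)\Gamma$. Since $Z_v\le K\Delta(1-g_v/D)$, we have $g_v<D$.

Let $u$ be the least index such that $Z_k\ge(\ell+1)\Gamma$ for all $u\le k\le v$. We have $Z_0\le0$ and $Z_{k+1}-Z_k\le\nu_k\le\Delta\le\Gamma$. Hence $u\ge1$ and $Z_u\le(\ell+2)\Gamma$.

Split $\{u,\dots,v-1\}$ into at most $2\log_2K\le L$ dyadic intervals. Lemma 5 applies to each of them. So $Z_v\le Z_u+\Gamma$, a contradiction. ∎

### C.4 Memory

**Proposition 3.** *Every pool has $O(HSL)$ elements.*

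*Proof.* Fix $h$ and condition on the warm-up. This fixes $U^0$ and all values of $\Gamma$, and leaves the law of the levels unchanged.

The scores at step $h$ are determined by $k$, by $U^k_{h+1}$, and by $\sum_{j<k}\hat X^j$ at steps $h$ and $h+1$. Round these sums to multiples of $1/T$, which changes a score by at most $2/T\le\Gamma$. We obtain a family of at most $e^{SL}$ functions $z(s,a)$, independent of the levels. Every possible function $Z_k/\Gamma$ is uniformly within $1$ of a member.

For a member $z$, let $n^+$ count the pairs with $\ell\le z+1$, and let $n^-$ count those with $\ell\le z-5$. The law of $\ell$ gives
$$\mathbb P(\ell\le z+1)\le64\,\mathbb P(\ell\le z-5)+64/A,$$
so $\mathbb En^+\le64(\mathbb En^-+S)$. By (E4) and a union bound, every member satisfies
$$|n^\pm-\mathbb En^\pm|\le\tfrac12\mathbb En^\pm+16SL.$$

Take the member that approximates $Z_{k_I}/\Gamma$. Proposition 2 gives $n^-=0$. Hence $\mathbb En^-\le32SL$ and $n^+=O(SL)$. By (5), every element of $\mathcal P_I$ at step $h$ is counted by $n^+$. ∎

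At most $L$ pools and checkpoints are stored at once. The remaining memory consists of the hash functions, a constant number of value vectors, and $O(L)$ numbers per pair $(s,h)$ for its current trials, probe and counters. The total is $O(HSL^2)$ numbers.

### C.5 Regret bound

Put $\mathcal B=HT\epsilon+H^2SA/\epsilon$, so that $\mathcal B\lesssim\sqrt{H^3SAT}+H^6SA$.

**Lemma 6.** *The total cost of all probes is $\tilde O(H^2SA/\epsilon)$.*

*Proof.* Assign each probe to the batch in which it starts. A sweep contains at most one batch that is not accepted. By Lemma 3(4,5), these batches cost
$$\tilde O(HS\cdot H^{10}\cdot M\Lambda)=\tilde O(H^{24}S/\epsilon),$$
which is within the claim. It remains to bound the accepted batches. Fix $h$.

*Step 1: few actions ever violate.* Call $(s,a)$ *regular* if it violates no $W^{k,i}$ at step $h$. Apply (E3) to the uniform actions of the fine sweeps. The functions are the indicators of violating $f$, where $(f_h,f_{h+1})$ ranges over the grid of Lemma 3(1).

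For block $(k,i)$, choose $f=W^{k,i}$, the active states, and the $m$ uniform actions of their last completed sweeps. None of these actions violates $f$. So at most $2SLA/m$ pairs at active states violate $f$, and none at inactive states does. Summing over the blocks, the number of irregular pairs is $\tilde O(SA/H^7)$.

*Step 2: a rejection implies a large mean cost.* Let $i(k,s)$ be the last block of round $k$ in which a batch runs at $(s,h)$, or $1$ if there is none. Put $\beta_{k,s}=2^{i(k,s)}b$. The accepted batches of that round at $(s,h)$ cost at most $q\beta_{k,s}$.

Suppose $i=i(k,s)-1\ge1$. Block $i$ was then active and ended with fewer than $q$ probes started. Its last completed sweep therefore contains a rejected batch, of cost greater than $M\beta_{k,s}/2$.

For a probe with action $a$, define
$$\phi^f=\tau^0\big(2\epsilon+\min\{\mathrm{gap}_h[f](s,a)_+,\,5D\}\big)\in[0,\Lambda].$$
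Rule (P3) and (3) give $\bar C\le5D\tau+3b$. In the rejected batch, Lemma 3(3) also gives $\bar C\le\tau(\mathrm{gap}_h[W^{k,i}](s,a)+\epsilon)$. These probes were not carried over, so $\tau\le\tau^0$. Thus $\bar C+\epsilon\tau\le\phi^{W^{k,i}}+3b$, and (4) yields
$$\tfrac12\beta_{k,s}\le\frac1M\sum_{\text{batch}}\phi^{W^{k,i}}+7Lb.$$

Let $\psi_{k,i}(s,a)$ be the mean of $\phi^f$ over a tape of action $a$ in round $k$, computed for fixed $f$ and evaluated at $f=W^{k,i}$. Apply (E3) conditionally on the start of the round, once for each $i$. We obtain
$$\sum_s\beta_{k,s}\lesssim S\Big(b+\frac\Lambda M\Big)+\frac1A\sum_{s,a}\max_i\psi_{k,i}(s,a).\tag{8}$$
Here $\Lambda/M\lesssim b$. By Step 1, the irregular pairs contribute $\tilde O(S\Lambda/H^7)=\tilde O(Sb)$.

*Step 3: mean costs telescope.* Fix a regular pair. Let $\gamma_k$ and $\bar\gamma_k$ be its gaps for $W^k$ and $X^k$. Both are nonnegative, and its gap for $W^{k,i}$ is at most $L\gamma_k$. Wald's identity for (P2) gives $\mathbb E\tau^0\le2b/(\bar\gamma_k+\epsilon)$. Hence
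$$\max_i\psi_{k,i}\le4b+\frac{2Lb}{\alpha}\,x_k,\qquad x_k=\frac{\alpha\min\{\gamma_k,5D\}}{\bar\gamma_k+\epsilon}\le10L.$$
The recursion for $X^k$ implies
$$\bar\gamma_{k+1}+\epsilon\ge(1-\alpha)(\bar\gamma_k+\epsilon)(1+x_k).$$
Therefore $\sum_k\log(1+x_k)\le L+2\alpha K$. Since $x_k\le(1+10L)\log(1+x_k)$ and $\alpha K\ge1$, we get $\sum_k\max_i\psi_{k,i}\lesssim Kb$.

Summing (8) over $k$ and $h$, the accepted batches cost $\tilde O(HSKqb)=\tilde O(H^2SA/\epsilon)$. ∎

**Lemma 7.** *The sum $R'$ of all fine residuals satisfies $R'\lesssim\mathcal B$.*

*Proof.* By Proposition 3, the pools receive $\tilde O(KHS)$ entries over the whole run. By Lemma 3(5), the number of fine trials is
$$\tilde O\big(H^{10}(HSm+KHS)\big)=\tilde O(H^{24}S)=\tilde O(HSA).$$

Take $\lambda=\epsilon/H$. In a fine trial $z=e+d$, where now $d=\theta-V_h(s)\in[-\epsilon,2H]$. On this range $2\lambda d^2-d\le2\epsilon$. Lemma 1(2) for the trials and Lemma 6 for the probes give
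$$R'\le2\lambda\sum e^2+2\epsilon HT+\tilde O(H^2SA/\epsilon).$$
Lemma 2 applies because $D+\Delta\le1$. It bounds the first term by $24\epsilon R'+576\epsilon H(T+L)$, and $24\epsilon<1/2$. ∎

*Proof of Theorem 1.* Use Proposition 1 with $\lambda=\epsilon/C_1$. After $N$ coarse segments,
$$\max\{R,E_1\}\le N\Delta+\tilde O(H^2SA/\epsilon).\tag{9}$$
We have $T/H\le T_0\le T/H+KL$, so $T_0\Delta\lesssim\mathcal B$. Put $\rho=U_1^0(s_1)-V_1^\star(s_1)$. At the end of the warm-up $T_0\rho\le E_1$, and therefore
$$T\rho/H\lesssim\mathcal B.\tag{10}$$

*Decomposition.* In a warm-up episode, $V_1^\star(s_1)$ minus the return is at most the sum of the residuals. In a later episode, the initial value $V_1(s_1)$ minus the return equals the sum of both learners' residuals, less $\Delta$ if there is a hand-over. In block $(k,i)$ this initial value is at least $W_1^{k,i}(s_1)$.

There are $N-T_0$ hand-overs, where $N$ is the final number of coarse segments. Azuma's inequality gives
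$$\mathfrak R^T\le H\sqrt{TL}+\big[R-(N-T_0)\Delta\big]+R'+LT_1\sum_{k<K}(V_1^\star-W_1^k)(s_1).\tag{11}$$
The first three terms are $\tilde O(\mathcal B)$ by (9) and Lemma 7.

*The last term.* The recursion for $X^k$ gives $\sum_{k<K}W^k=\sum_{k<K}X^k+(X^K-X^0)/\alpha$. Also $X^K\ge V^\star-\Delta$ and $X^k\ge\hat X^k$. By (1), Proposition 2 and $\ell+3\le L$,
$$\sum_{k<K}(V_1^\star-W_1^k)(s_1)\le\frac{\rho+\Delta}{\alpha}+\sum_{h=1}^H\mathbb E_{\pi^\star}\Big[L\Gamma+\frac{K\Delta}{D}\,g_K\Big].$$

Since $U^0$ is a supersolution, $\mathbb E_{\pi^\star}(U^0_h-V_h^\star)(s_h)\le\rho$ for every $h$. Along $\pi^\star$ we have $g_K\le U_h^0-V_h^\star$ and
$$\sigma^2\le H+2\,\mathrm{Var}_{p_h}[V^\star_{h+1}]+2H\,p_h(U^0_{h+1}-V^\star_{h+1}).$$
The expected variances of $V^\star_{h+1}$ sum to the variance of the return of $\pi^\star$, which is at most $H^2$. Hence
$$\sum_h\mathbb E_{\pi^\star}\sigma^2\le H^2(3+2\rho),\qquad\sum_h\mathbb E_{\pi^\star}g_K\le H\rho.$$
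As $LT_1\le T/K$, the last term of (11) is at most
$$\tilde O\Big(\frac{T(\rho+\Delta)}B+HT\epsilon(1+\rho)+\frac{HT\rho}{B}\Big)=\tilde O\Big(HT\epsilon+\frac{T\rho}H\Big).$$
By (10) this is $\tilde O(\mathcal B)$. The memory bound follows from Appendices C.4 and C.6. ∎

### C.6 Finite precision

The values $U$, $F$, $V$ and the thresholds already lie on a grid. Round the updates of all other stored reals to multiples of $2^{-L}$, rounding temporary Q-values upward.

A temporary Q-value then exceeds its exact counterpart by at most $T2^{-L}$. Lemma 1(1) is unchanged. Lemma 1(2) applies to the thresholds $(\theta_u-T2^{-L})_+$, which adds $O(1)$ to the total residual.

Keep the exact $X^k$ in the analysis. The stored version is within $K2^{-L}$ of it. The rounded increments in (P2) remain i.i.d. and are within $\epsilon/2$ of the exact ones. Stored costs and estimates are within $\epsilon$ of their exact values. The inequalities above therefore hold with changed absolute constants, and each stored number takes $O(L)$ bits.

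## D Proof of the memory lower bound

*Proof of Theorem 3.* Let $S'=\lfloor S/2\rfloor$. Use the states $(i,x)\in[S']\times\{0,1\}$, with reward $x$ and initial state $(1,0)$. Draw independent uniform actions $f_h(i)$ for $2\le h\le H-1$.

Every transition draws a fresh uniform index $i'$. The new bit is $0$ after step $1$, and $\mathbf 1\{a=f_h(i)\}$ after a step $2\le h\le H-1$. Thus $V_1^\star(s_1)=H-2$.

Fix the random tape and an episode. The memory at the start of the episode selects one of at most $A^{S'(H-2)/5}$ deterministic history-dependent policies. This family does not depend on $f$.

For a policy $\pi$ in the family, let $q_h(\cdot|i)$ be the law of its action at step $h$ given the index $i$. This law depends only on $f_2,\dots,f_{h-1}$, and
$$S'\,V_1^\pi(s_1)=\sum_{h=2}^{H-1}\sum_{i=1}^{S'}q_h(f_h(i)|i).$$
Reveal the values $f_h(i)$ in order of increasing $h$. Each summand lies in $[0,1]$ and has conditional mean $1/A$. By convexity,
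$$\mathbb E\,A^{S'V_1^\pi(s_1)}\le(2-1/A)^{S'(H-2)}\le A^{3S'(H-2)/5}.$$
Sum over the family and apply Jensen's inequality. This gives $\mathbb E\max_\pi V_1^\pi(s_1)\le\frac45(H-2)$. Averaged over $f$, every episode thus has expected regret at least $(H-2)/5$. Summing over the episodes, some $f$ satisfies the claim. ∎

## E Deviation inequalities

**(E1)** *Let $\xi_u$ be adapted, with nonpositive conditional means, and let $\eta>0$ satisfy $|\eta\xi_u|\le1/2$. With probability at least $1-e^{-L}$, for all $t$,*
$$\sum_{u\le t}\xi_u\le\eta\sum_{u\le t}\xi_u^2+L/\eta.$$

*Proof.* Apply Ville's inequality to $\prod_u(1+\eta\xi_u)$, and use $\log(1+x)\ge x-x^2$. ∎

**(E2)** *Let $Y_t$ be a martingale with $Y_0=0$ whose increments lie in predictable intervals of length $2H$. For $x,y>0$,*
$$\mathbb P(\exists t:\ |Y_t|\ge xt+y)\le2e^{-2xy/H^2}.$$

*Proof.* Use Hoeffding's lemma with parameter $2x/H^2$, then Ville's inequality. ∎

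**(E3)** *For each state $s$ let $(\omega_{s,u})_{u\ge1}$ be i.i.d., independently across states. Fix a length $t$. Let $\phi_s^f$ take values in $[0,c]$, where $f$ ranges over a set of size at most $(2HT+1)^{2S}$. Choose $f$, a set of states, and for each chosen state $t$ consecutive indices starting at most at $AT$. Let $\Phi$ be the resulting sum of the values $\phi_s^f(\omega_{s,u})$, and $\bar\Phi$ its mean for this fixed choice. With probability at least $1-2e^{-L/2}$, all choices satisfy*
$$\tfrac12\bar\Phi-cSL\le\Phi\le2\bar\Phi+cSL.$$

*Proof.* For a fixed choice, $\mathbb Ee^{\Phi/c}\le e^{2\bar\Phi/c}$ and $\mathbb Ee^{-\Phi/c}\le e^{-\bar\Phi/(2c)}$. Each side thus fails with probability at most $e^{-SL}$. There are at most $(2HT+1)^{2S}(AT+1)^S\le e^{SL/2}$ choices. ∎

**(E4)** (Bellare and Rompel, 1994, Lemma 2.3). *Let $d\ge4$ be even. Let $Y$ be a sum of $d$-wise independent variables in $[0,1]$, with mean $\mu$. For $x>0$,*
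$$\mathbb P(|Y-\mu|\ge x)\le8\Big(\frac{d\mu+d^2}{x^2}\Big)^{d/2}.$$

We use this with $d=2SL$ and $x=\mu/2+8d$, where the bound is at most $8e^{-d}$.
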